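# In-Context Regression on Unknown Manifold Mixtures: The Sharp Separation Threshold and the Role of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Seo and Kim (2026) proved that transformers attain the minimax rate for in-context regression on a growing mixture of manifolds. Their weights encode the manifolds, and their components must be farther apart than the regression bandwidth $N^{-1/(2\alpha+d)}$. Here $N$, $d$ and $\alpha$ are a component's sample size, dimension and regression smoothness. We show that one transformer of logarithmic depth and polynomial size, with weights independent of the mixture, attains the same rate once reach and separation exceed a multiple of $(\log n/N)^{\beta/d}$, where $n$ is the prompt length and $\beta\ge2$ is the smoothness of the manifold. This distance is far below the spacing between samples on one manifold. For balanced mixtures the threshold is sharp, including its logarithm. We also determine the cost of covariate noise up to a fixed fraction of the separation. Finally, in codimension at least two and assuming $\mathsf{NC}^1\not\subset\mathsf{TC}^0$, bounded-depth transformers lose optimality at a second, larger threshold $N^{-\beta/(2\alpha+d)}$.

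## 1 Introduction

A transformer learns in context when it predicts from examples in its prompt while its weights stay fixed. In nonparametric regression the prompt is $\mathfrak s=((X_i,Y_i)_{i\le n};X_{n+1})$, where $X_i=X_i^\star+\xi_i$ and $Y_i=f(X_i^\star)+\epsilon_i$. The target is $f(X^\star_{n+1})$. Optimal or nearly optimal rates are known for Euclidean covariates [2, 3, 4] and for a single manifold [5].

Seo and Kim [1] treat a mixture of $K$ manifolds, where $K$ may grow with $n$. Component $k$ has mass $\pi_k$, dimension $d_k$ and regression smoothness $\alpha_k$. They obtain the rate
$$
\mathfrak R_n=\sum_k\pi_kh_k^{2\alpha_k},\qquad h_k=N_k^{-1/(2\alpha_k+d_k)},\qquad N_k=n\pi_k .
$$
Their theorem has two main restrictions. First, the transformer stores a net of every manifold together with its dimension, smoothness and mass. Second, the lower bound $\delta$ on reach and separation, and the noise radii $\sigma_k$, must satisfy
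$$
\delta\ge a^{-1}\max_kh_k,\qquad N_k\ge n^\kappa,\qquad \sigma_k\le a\,h_k^{\alpha_k\vee1}\tag{1}
$$
for a small constant $a$. Under (1), a regression window never meets two components. This leaves the following question.

> *How close may the components be before a transformer that has not been told the geometry loses the rate $\mathfrak R_n$?*

### 1.1 Contribution

- **Optimality at much smaller separation.** One transformer attains $\mathfrak R_n+\mathfrak S$, where $\mathfrak S=\sum_k\pi_k\sigma_k^{2(\alpha_k\wedge1)}$, whenever $\delta\gtrsim\max_k\{(\log n/N_k)^{\beta_k/d_k}+\sigma_k\}$ (Theorem 4). It is given neither the manifolds nor any of $K,\delta,d_k,\alpha_k,\beta_k,\pi_k,\sigma_k$. It loses no logarithmic factor, and it has logarithmic depth and polynomial size, as in [1].
- **A matching lower bound.** Both terms of the rate are necessary. For balanced mixtures, the separation threshold is optimal up to a constant (Theorem 1 and Corollary 1).
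- **Exact recovery of the components.** The estimator looks for well-populated polynomial tubes surrounded by an empty shell. This test works even when the nearest neighbours of a point all belong to other components (Theorems 2 and 3).
- **A threshold for depth.** Under a standard complexity assumption, we find the best rate exponent of bounded-depth transformers as a function of the separation (Theorem 5).
- **Generalization to new geometries.** The pretraining guarantee allows every task to have its own manifolds (Theorem 6).

For example, take Lipschitz functions on equally weighted $C^2$ curves in $\mathbb R^3$. Condition (1) needs $\delta\gtrsim N^{-1/3}$, which by a volume argument forces $K\lesssim n^{2/5}$. We allow $\delta\asymp(\log n/N)^2$ and $K\asymp(n/\log n)^{4/5}$.

**Relation to prior geometric results.** Clustering by pairwise distances operates at separation of order $(\log n/N)^{1/d}$ [6, 7]. The closest earlier work below that scale is by Arias-Castro, Chen and Lerman [8]. They use thin affine tubes to cluster at separation $\gg(\log n/n)^{2/d}$. Their main theorem assumes a fixed number of comparably sized components, a common dimension, and reach bounded below. They also discuss extensions to smoother surfaces and mixed dimensions.

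The scale $(\log n/n)^{\beta/d}$ is the Hausdorff estimation rate of Aamari and Levrard [9] for one manifold of fixed reach. Removing components in order of increasing dimension is an idea we take from Aamari and Berenfeld [10]. Fitting ambient polynomials on manifolds goes back to Bickel and Li [11]. Our new ingredient is the analysis of the empty-shell test, whose constants do not depend on how many components cross a tube.

Logarithmic-depth transformers are known to solve graph connectivity [12, 13], while bounded-depth transformers are limited to $\mathsf{TC}^0$ [14, 15, 16]. Theorem 5 turns this distinction into a gap between statistical rates, using Barrington's theorem [17] and Kilian's randomization [18].

## 2 Problem setup

**Conventions.** We write $|\cdot|$ for the Euclidean norm and call the numbers $2^{-j}$ dyadic. At integer $\beta$, $C^\beta$ means $C^{\beta-1,1}$.

Fix $D\ge2$, $0<\alpha_{\min}\le\alpha_{\max}$, $\beta_{\max}\ge\lceil\alpha_{\max}\rceil+1$, $B_X,L_{\mathcal M}\ge1$, $c_\mu\in(0,1]$ and $L_{\mathcal F},B_\epsilon,\sigma_Y>0$. Unless stated otherwise, constants depend only on these *fixed bounds*, and $n$ exceeds such a constant.

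**Mixture of manifolds.** A *profile* is a list
$$\mathfrak p=(\delta;(d_k,\alpha_k,\beta_k,\pi_k,\sigma_k)_{k\le K})$$
with $\delta\in(0,1]$, $1\le d_k<D$, $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, $\lceil\alpha_k\rceil+1\le\beta_k\le\beta_{\max}$, $\sigma_k\ge0$, and positive masses summing to one. A *task* with this profile consists of manifolds, a sampling law and a function satisfying the next two assumptions, which describe the model of [1].

**Assumption 1 (Geometry).** Each $\mathcal M_k\subset[-B_X,B_X]^D$ is a compact, connected, embedded $d_k$-manifold without boundary and with reach at least $\delta$. Distinct components are at distance at least $\delta$. Each $y\in\mathcal M_k$ has a relatively open neighbourhood parametrized by
$$\Psi_y(v)=y+v+\mathsf N_y(v),\qquad v\in T_y\mathcal M_k,\quad |v|<r_0:=1/(4L_{\mathcal M}).$$
Here $\mathsf N_y$ takes values in the normal space, $\mathsf N_y(0)=0$ and $D\mathsf N_y(0)=0$. Its derivatives of orders $2,\dots,\lceil\beta_k\rceil-1$ and its top $C^{\beta_k}$ seminorm are at most $L_{\mathcal M}$.

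**Assumption 2 (Design and responses).** The tuples $(Z_i,X_i^\star,\xi_i,\epsilon_i)$ are i.i.d., with $\mathbb P(Z=k)=\pi_k$. Given $Z=k$, the law $\mu_k$ of $X^\star$ has a density in $[c_\mu,c_\mu^{-1}]$ on $\mathcal M_k$, and $|\xi|\le\sigma_k$. Given $(Z,X^\star,\xi)$, the noise $\epsilon$ has mean zero and variance at most $\sigma_Y^2$, and $|\epsilon|\le B_\epsilon$. Finally, $\|f\circ\Psi_y\|_{C^{\alpha_k}}\le L_{\mathcal F}$ for all $y\in\mathcal M_k$.

The worst-case risk of a predictor $g$ is
$$\mathcal E_{\mathfrak p}(g)=\sup_{\text{tasks with profile }\mathfrak p}\mathbb E\{g(\mathfrak s)-f(X^\star_{n+1})\}^2 .$$
In [1] the manifolds are held fixed. Here the supremum also ranges over them.

For the upper bounds, we replace (1) by the following condition.

**Assumption 3 (Resolvability).** For a sufficiently large constant $C_\star$,
$$\delta\ge C_\star\max_k\Big\{\Big(\frac{\log n}{N_k}\Big)^{\beta_k/d_k}+\sigma_k\Big\}.$$

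**Reading the scales.** A $C^{\beta_k}$ manifold follows its Taylor polynomial to accuracy $O(\delta)$ on a patch of radius $\delta^{1/\beta_k}$. Assumption 3 asks for at least of order $\log n$ examples on each such patch. Condition (1) with $a^2\le1/(2C_\star)$ implies Assumption 3 for large $n$. It also implies $\mathfrak S\lesssim\mathfrak R_n$.

## 3 Minimax rate and adaptive estimation

### 3.1 Minimax lower bound

Lower bounds need the model to contain some spheres. Call the fixed bounds *ample* if $L_{\mathcal M}$ and $1/c_\mu$ exceed a suitable constant depending on $D$ and $\beta_{\max}$.

**Theorem 1 (Minimax lower bound).** For ample bounds there are $c,C>0$ with the following property. Suppose that $N_k\ge1$ and $\sigma_k\le\delta\le c$ for all $k$, and that for each $d$ at most $c\,\delta^{-(D-d)}$ components have dimension $d$. Let $\mathcal J$ be any family of disjoint pairs $\{k,k'\}$ with $(d_k,\beta_k,\pi_k)=(d_{k'},\beta_{k'},\pi_{k'})$. Then
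$$
\inf_g\mathcal E_{\mathfrak p}(g)\gtrsim\mathfrak R_n+\mathfrak S+\sum_{\{k,k'\}\in\mathcal J}\pi_k\exp\big(-CN_k\delta^{d_k/\beta_k}\big).
$$

The restriction on the number of components only ensures that they fit into the cube. The last term arises because two parallel sheets can move together inside a region that contains no example. The proof is in Appendix B.

### 3.2 The empty-shell estimator

**Rounding.** Put $\eta=n^{-\lceil\beta_{\max}+1/\alpha_{\min}\rceil}$. Given an offset $b\in[0,\eta)$, round every number in the prompt down to $b+\eta\mathbb Z$. The rounded covariates belong to
$$\mathbb L=(b+\eta\mathbb Z)^D\cap[-B_X-2,B_X+2]^D.$$
Each is within $\bar\sigma_k=\sigma_k+\sqrt D\eta$ of its latent point. Let $\bar\sigma=\max_k\bar\sigma_k$. Split the examples into blocks $I_1,\dots,I_4$ of size $\lfloor n/4\rfloor$.

**Tubes.** The constants $\Lambda,\Lambda',M,c_2,C_0$ below are fixed in Appendix C. A *tube* of width $w$ is a tuple $T=(J,z,\rho,P)$ in which:

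- $J\subset\{1,\dots,D\}$ has $1\le|J|<D$, and $z$ is the $J$-part of a point of $\mathbb L$;
- $\rho$ is dyadic, with $c_2\sqrt w/2\le\rho\le w^{1/\beta_{\max}}$;
- $P:\mathbb R^J\to\mathbb R^{J^c}$ is a polynomial of degree less than $\beta_{\max}$, whose coefficients about $z$ lie in $\eta\mathbb Z\cap[-\Lambda,\Lambda]$.

With $G_T(x)=x_{J^c}-P(x_J)$, define
$$
\begin{aligned}
\operatorname{core}(T)&=\{x:|x_J-z|\le\rho,\ |G_T(x)|\le w\},\\
\operatorname{shell}(T)&=\{x:|x_J-z|\le M\rho,\ 2w\le|G_T(x)|\le5w\}.
\end{aligned}
$$
Let $\mathcal Q$ be the set of polynomials on $\mathbb R^D$ of degree less than $\alpha_{\max}$ with coefficients in $\eta\mathbb Z\cap[-\Lambda',\Lambda']$. There are $n^{O(1)}$ tubes and $n^{O(1)}$ such polynomials.

**Algorithm 1.** Run steps 1–4 for every dyadic $w\in[\eta,1]$. Break ties in a fixed order.

1. Mark all examples of $I_1$ active. For $d=1,\dots,D-1$ in turn, *certify* every tube with $|J|=d$ whose core contains at least $C_0\log n$ active examples and whose shell contains none. At the end of each stage, deactivate the examples in certified cores.
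2. Let $\widehat U_w$ be the set of points of $\mathbb L$ in certified cores. Join two of them if their distance is at most $w$. The connected components of this graph are the *clusters*.
3. For each dyadic $h\in[\eta,1]$ and each cube $Q$ of the grid of side $h$, let $Q^+$ be the closed $(h+w)$-neighbourhood of $Q$. Intersect $Q$ with the components of the graph induced on $\widehat U_w\cap Q^+$, and call the resulting sets *cells*. On each cell, fit an element of $\mathcal Q$ by least squares on $I_2$.
4. On each cluster, choose $h$ by least squares on $I_3$. Predict zero outside $\widehat U_w$.
5. Choose $w$ by least squares on $I_4$. Evaluate at the rounded query and clip to $[-L_{\mathcal F},L_{\mathcal F}]$. Call the result $\widehat f_b$.

**Why the shell is needed.** A well-populated core proves little, because a tube can collect one example from each of many sheets that cross it. However, we show that sheets which leave the tube put at least a constant fraction as much mass in the shell as in the core. Such an inequality can be summed over any number of sheets. A populated core with an empty shell must therefore contain a sheet that stays inside the tube.

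Write $\mathcal M=\bigcup_k\mathcal M_k$.

**Theorem 2 (Recovery of the components).** Under Assumptions 1–3, let $w$ be the dyadic number in $(c_0\delta/2,c_0\delta]$, where $c_0$ is a small constant. With probability at least $1-2/n$ over $I_1$,
$$
\{x\in\mathbb L:\operatorname{dist}(x,\mathcal M)\le\bar\sigma\}\subset\widehat U_w\subset\{x:\operatorname{dist}(x,\mathcal M)\le5w\}.
$$
On this event, two possible rounded covariates lie in the same cluster if and only if they come from the same component.

**Theorem 3 (Adaptive upper bound).** For every offset $b$ and every profile satisfying Assumption 3, $\mathcal E_{\mathfrak p}(\widehat f_b)\lesssim\mathfrak R_n+\mathfrak S$.

Both theorems are proved in Appendix C.

## 4 Transformer realization

We use the blocks of [1]. Each consists of residual softmax attention with a bounded number of heads, followed by a residual one-hidden-layer ReLU network applied to each row. The embedding has $n+1$ rows, holding $(X_i,Y_i)$ or $(X_{n+1},0)$, a constant, sample and query markers, and zeros. It has no positional encoding. Our readout returns one coordinate of the query row, clipped to $[-L_{\mathcal F},L_{\mathcal F}]$. The *size* is the maximum of the embedding dimension, the hidden width and the absolute values of the parameters.

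**Theorem 4 (Main theorem).** There is a one-head transformer $g_n$ of depth at most $C\log n$ and size at most $n^C$, depending only on $n$ and the fixed bounds, such that
$$\mathcal E_{\mathfrak p}(g_n)\lesssim\mathfrak R_n+\mathfrak S$$
simultaneously for all profiles $\mathfrak p$ satisfying Assumption 3.

**Corollary 1 (Sharp separation threshold).** Let the bounds be ample. Consider $K\ge2$ components with equal masses, common $(d,\alpha,\beta)$ and $\sigma_k=0$. Suppose that $N=n/K\ge n^\kappa$, $\delta\le c$ and $K\le c\,\delta^{-(D-d)}$. Put $\delta_n^*=(\log n/N)^{\beta/d}$.

1. If $\delta\ge C_\star\delta_n^*$, the minimax risk is of order $\mathfrak R_n$, and $g_n$ attains it.
2. If $\delta\le c_\kappa\delta_n^*$, for a small constant $c_\kappa$ that also depends on $\kappa$, every predictor has worst-case risk $\gtrsim\mathfrak R_n^{1/2}$.
3. If $\delta\le N^{-\beta/d}$, every predictor has worst-case risk $\gtrsim1$.

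*Proof.* Apply Theorem 4, and Theorem 1 with $\lfloor K/2\rfloor$ pairs. In case 2 the exponential is at least $n^{-Cc_\kappa^{d/\beta}}$, which exceeds $N^{-\alpha/(2\alpha+d)}$ for small $c_\kappa$. ∎

**Where depth is used.** Only the connectivity computations in Algorithm 1 use growing depth. They can be avoided while one tube spans a regression window, that is, while $\delta\gtrsim h_k^{\beta_k}$. Below that scale, sheets can braid inside a window.

**Theorem 5 (Bounded depth).** Let $\mathfrak p_n$ have five components of equal mass, fixed common $(d,\alpha,\beta)$, $\sigma_k=0$, and $\delta=n^{-s}$ with $0<s<\beta/d$. Put
$$e(s)=\min\Big\{\frac{2\alpha}{2\alpha+d},\ 1-\frac{sd}\beta\Big\}.$$

1. Transformers of bounded depth and polynomial size, depending on $\mathfrak p_n$ but not on the manifolds, attain $\mathcal E_{\mathfrak p_n}=O(n^{-e(s)})$.
2. Suppose that the bounds are ample and $D\ge d+2$. If transformers of bounded depth and polynomial size attain $\mathcal E_{\mathfrak p_n}=O(n^{-e})$ for some $e>e(s)$, then $\mathsf{NC}^1$ is contained in nonuniform $\mathsf{TC}^0$.

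For these profiles the best rate exponents are as follows. The middle entry of the last column is optimal under the complexity assumption. Condition (1) covers only $s<1/(2\alpha+d)$.

| Separation $n^{-s}$ | All predictors, and depth $O(\log n)$ | Bounded depth |
|---|---|---|
| $s\le\beta/(2\alpha+d)$ | $2\alpha/(2\alpha+d)$ | $2\alpha/(2\alpha+d)$ |
| $\beta/(2\alpha+d)<s<\beta/d$ | $2\alpha/(2\alpha+d)$ | $1-sd/\beta$ |
| $s\ge\beta/d$ | $0$ | $0$ |

Theorems 4 and 5 are proved in Appendix D.

## 5 In-context generalization

Let $\Pi$ be any distribution on tasks whose profiles satisfy Assumption 3. The profile, the manifolds and the sampling law may all be random. Pretraining observes prompts and query responses from $\Gamma$ independent tasks drawn from $\Pi$. Let $R_\Pi(g)$ be the mean squared error for $f(X^\star_{n+1})$ on a fresh task.

**Theorem 6 (Near-ERM generalization).** Let $\widehat g$ be a measurable $\varepsilon_{\rm opt}$-minimizer of the empirical squared loss over all one-head transformers with the depth and size bounds of Theorem 4. Then
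$$
\mathbb E R_\Pi(\widehat g)\lesssim\mathbb E_\Pi(\mathfrak R_n+\mathfrak S)+\frac{n^C\log(e\Gamma)}\Gamma+\varepsilon_{\rm opt}.
$$

Polynomially many tasks therefore suffice, even if no geometry is ever seen twice. The bounds in Theorem 1 come from Bayes risks, so in the worst case over $\Pi$ they also hold after any amount of pretraining.

## 6 Discussion

For balanced mixtures, the separation needed to attain $\mathfrak R_n$ is determined by the smoothness of the manifolds and the density of the sample. The regression bandwidth determines instead whether bounded depth is enough.

Several questions remain. Theorem 1 shows that Assumption 3 is sharp for balanced mixtures, but not for every heterogeneous profile. We do not determine the risk throughout the window between $N^{-\beta/d}$ and $(\log n/N)^{\beta/d}$. As in [1], the exponent in the size bound is large and depends on $D$, and we do not analyse gradient training.

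## Appendix A. Mathematical preliminaries

Let $d_{\mathcal M}$ be the path metric of $\mathcal M$, which is infinite between components. Let $\mathsf B(y,t)$ denote its closed balls. We use these balls because Euclidean balls of the relevant radii can meet many sheets.

**Lemma A.1 (Local geometry).**

(i) A path in $\mathcal M$ that starts at $y\in\mathcal M_k$ and stays within Euclidean distance $t<r_0$ of $y$ remains in the chart at $y$. If $y'=\Psi_y(v)$, then
$$|v|\le|y'-y|\le d_{\mathcal M}(y,y')\le2|v|.$$
Consequently $\Psi_y\{|v|\le t/2\}\subset\mathsf B(y,t)\subset\Psi_y\{|v|\le t\}$ and $\mu_k(\mathsf B(y,t))\asymp t^{d_k}$.

(ii) If $y,y'\in\mathcal M$ and $|y-y'|\le\delta/2$, then $d_{\mathcal M}(y,y')\le2|y-y'|$.

(iii) There are positive constants $r_1<r_0$, $r_2$ and $\Lambda$ such that every $y\in\mathcal M_k$ admits a set $J$ of size $d_k$ with the following properties. The map $x\mapsto x_J$ is injective on $\mathsf B(y,r_1)$, and its image contains $\{|u-y_J|\le r_2\}$. On that ball its inverse is $u\mapsto(u,F(u))$, with $\|F\|_{C^{\beta_k}}\le\Lambda-1$.

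*Proof.* (i) We have $|\Psi_y(v)-y|\ge|v|$ and $\|D\mathsf N_y\|\le1/4$. For $t<t'<r_0$, a path leaving the open set $\Psi_y\{|v|<t'\}$ must meet $\Psi_y\{|v|=t'\}$, which is too far from $y$. Lifting a segment gives the distance bound. The Jacobian and density bounds give the mass estimate.

(ii) The two points belong to one component. For a set of reach at least $\delta$ and $|y-y'|<2\delta$, [19, Theorem 1] gives $d_{\mathcal M}(y,y')\le2\delta\arcsin(|y-y'|/2\delta)$.

(iii) By Cauchy–Binet, some coordinate projection of $T_y\mathcal M_k$ has least singular value at least $\binom D{d_k}^{-1/2}$. The map $v\mapsto\Psi_y(v)_J$ has an $L_{\mathcal M}$-Lipschitz derivative and bounded $C^{\beta_k}$ norm. The inverse function theorem therefore applies with uniform radii and bounds. ∎

The next lemma is a standard localization bound; compare [20].

**Lemma A.2 (Least squares).** Let $(S,V,Y)$ satisfy $|V|,|Y|\le B$ and $\mathbb E[Y-V\mid S]=0$. Let $\mathcal G$ be a finite family of functions bounded by $B$. Put $R(g)=\mathbb E(g(S)-V)^2$ and $q=\min\{\dim\operatorname{span}\mathcal G,\log|\mathcal G|\}$. If $\widehat g$ minimizes the mean squared error on $m\ge0$ independent copies of $(S,Y)$ up to $\varepsilon$, then
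$$\mathbb ER(\widehat g)\le C\Big\{\min_{\mathcal G}R+\varepsilon+\frac{B^2(1+q)}{m+1}\Big\}$$
with a universal constant $C$.

*Proof.* We may take $B=1$ and $m\ge1$. Put $g_*=\mathbb E[Y\mid S]$, so that $R(g)=\|g-g_*\|_2^2+R(g_*)$. Let $g^\circ$ minimize $R$, and put $a=\|g^\circ-g_*\|_2$. With $\ell_g=(Y-g(S))^2$, define
$$W(t)=\max_{\|g-g^\circ\|_2\le t}|(\mathbb P_m-\mathbb P)(\ell_g-\ell_{g^\circ})|.$$
The loss differences are bounded by $4$ and have variance at most $16t^2$. Moreover, $\mathbb EW(t)\le C(t\sqrt{q/m}+q/m)$. When $q$ is the dimension, this follows from symmetrization, contraction, and Cauchy–Schwarz in an orthonormal basis. When $q=\log|\mathcal G|$, it follows from Bernstein's maximal inequality.

Let $t^2\ge C'(a^2+\varepsilon+(1+q)/m)$ with $C'$ large. If $t<\|\widehat g-g^\circ\|_2\le2t$, then
$$W(2t)\ge(t-a)^2-a^2-\varepsilon\ge t^2/4\ge2\,\mathbb EW(2t).$$
By Talagrand's inequality this has probability at most $Ce^{-cmt^2}$. Summing over dyadic multiples of the smallest allowed $t$ proves the lemma. ∎

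We often apply the lemma conditionally on $S$ lying in a set of probability $p$. The number $m'$ of observations in that set is binomial, so
$$p\,\mathbb E(m'+1)^{-1}\le(m+1)^{-1}.\tag{2}$$

## Appendix B. Minimax lower bound

### B.1 Submodel

Put $R=1/(8D)$. For a smooth map $\gamma:\mathbb S^d\to\mathbb R^{D-d}$, define
$$\Sigma(\gamma)=\big\{\big((R+\gamma_1(\theta))\theta,\gamma_2(\theta),\dots,\gamma_{D-d}(\theta)\big):\theta\in\mathbb S^d\big\}.$$
Suppose that $\|\gamma\|_{C^\beta}\le c_s$ for a small constant $c_s$. Extending the displacement with a fixed cutoff shows that $\Sigma(\gamma)$ is the image of a round sphere under a diffeomorphism of $\mathbb R^D$ that is $O(c_s)$-close to the identity in $C^\beta$. Such maps keep the reach above a constant [21, Theorem 4.19]. For ample bounds, the inverse function theorem supplies the charts of Assumption 1, and a uniform direction $\theta$ gives an admissible density. We always sample $\theta$ uniformly.

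On these sets $\theta$ is a $C$-Lipschitz function of the ambient point, and $\gamma(\theta)$ is given by a common $1$-Lipschitz function of that point. For $x\in\Sigma(\gamma)$ with direction $\theta$ and any $x'\in\Sigma(\gamma')$, this gives $|\gamma(\theta)-\gamma'(\theta)|\le(1+Cc_s)|x-x'|$. Hence
$$\operatorname{dist}(\Sigma(\gamma),\Sigma(\gamma'))\ge\tfrac12\min_\theta|\gamma(\theta)-\gamma'(\theta)|.\tag{3}$$

Assign to the components of dimension $d$ distinct vectors $v_k\in10\delta\,\mathbb Z^{D-d}$ with $|v_k|\le c_s/4$. The hypothesis of Theorem 1 leaves room for this. Translate the families of different dimensions into balls of radius $3R$, at mutual distance at least $R$, inside $[-1,1]^D$.

Let $\epsilon$ be independent of everything else, with an even density whose square root is smooth and supported in $\{|t|\le B_\epsilon\wedge\sigma_Y\}$. A shift by $\lambda$ changes this law by at most $C\lambda^2$ in squared Hellinger distance.

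### B.2 Proof of Theorem 1

It suffices to obtain the three terms separately.

**The term $\mathfrak R_n$.** This is the argument of [1]. Take $\mathcal M_k=\Sigma(v_k)$ and $\xi=0$. On component $k$, place $\asymp h_k^{-d_k}$ disjoint smooth bumps of width $\asymp h_k$ and height $c'h_k^{\alpha_k}$. Switch each bump on with an independent fair bit. For small $c'$ all these functions are admissible. Flipping one bit changes the law of the context by at most $Cc'^2N_kh_k^{2\alpha_k+d_k}\le1/16$ in squared Hellinger distance. By Assouad's lemma, each bump contributes $\gtrsim\pi_kh_k^{2\alpha_k+d_k}$ to the Bayes risk. The sum is $\gtrsim\mathfrak R_n$.

**The term $\mathfrak S$.** Keep the same manifolds. If $\sigma_k>0$, choose a maximal $\sigma_k$-separated set in $\mathcal M_k$, and let $X$ be its point nearest to $X^\star$. Each Voronoi cell lies within distance $\sigma_k$ of its centre and contains the open cap of radius $\sigma_k/2$.

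If $\alpha_k\le1$, take $f=c'\operatorname{dist}(\cdot,\text{centres})^{\alpha_k}$. Its variance on every cell is $\gtrsim\sigma_k^{2\alpha_k}$. If $\alpha_k>1$, take $f=c'\theta_1$. Its variance is $\gtrsim\sigma_k^2$ on every cell whose centre has $|\theta_1|\le1/2$, and these cells have $\mu_k$-mass $\gtrsim1$. Even a predictor that knows $f$ has risk at least $\mathbb E\operatorname{Var}(f(X^\star)\mid X,Z)\gtrsim\mathfrak S$.

**The exponential term.** Take $\xi=0$. For a pair $\{k,k'\}$ with parameters $(d,\beta)$, put $\rho=(A\delta)^{1/\beta}$, where $A$ is a large constant. Choose $\asymp\rho^{-d}$ disjoint caps of radius $2\rho$ in $\mathbb S^d$. Let $\psi_j\in[0,1]$ be a rescaled smooth bump supported in cap $j$ and equal to one on the concentric cap of radius $\rho$. For independent fair bits $\omega_j$, put $u=\sum_j\omega_j\psi_j$ and
$$\mathcal M_k=\Sigma(v_k+2\delta u\,e_1),\qquad\mathcal M_{k'}=\Sigma(v_k+2\delta(1+u)e_1).$$
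Do this independently for all pairs, and leave unpaired components unchanged. Since $\|\delta u\|_{C^\beta}\le C/A$, inequality (3) shows that Assumption 1 holds. Let $f=L_{\mathcal F}$ on the second member of each pair and $f=0$ elsewhere.

Let $E_j$ be the event that the query direction lies in the inner cap $j$ and no context example from this pair has its direction in the outer cap $j$. Then
$$\mathbb P(E_j)\gtrsim\rho^d(1-C\pi_k\rho^d)^n\gtrsim\rho^de^{-C'N_k\rho^d}.$$
On $E_j$ the context does not depend on $\omega_j$. The events
$$E_j\cap\{Z_{n+1}=k,\ \omega_j=1\}\quad\text{and}\quad E_j\cap\{Z_{n+1}=k',\ \omega_j=0\}$$
each have probability $\pi_k\mathbb P(E_j)/2$. They induce the same law of the prompt, because in both the query has normal coordinate $v_k+2\delta e_1$. Their targets differ by $L_{\mathcal F}$. They therefore contribute $\gtrsim\pi_k\mathbb P(E_j)$ to the Bayes risk. These events are disjoint over $j$ and over pairs, and summing completes the proof. ∎

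## Appendix C. The empty-shell estimator

### C.1 Constants

Take $\Lambda$ from Lemma A.1. Let $\Lambda_1\ge1$ bound, for all tubes, the Lipschitz constants of $P$ and $G_T$ when all coordinates lie in $[-B_X-3,B_X+3]$. Let it also bound the norms $\|G_T\circ\Psi_y\|_{C^{\beta_k}}$. Put $M_1=30\Lambda_1$ and $M=M_1+5$.

The remaining constants are chosen in this order: $C_1$ (Lemma C.1), $C_2$ (Lemma C.2), $c_2\le1$ (Lemma C.5), $C_0$ (Lemma C.3), then $c_0$, and finally $C_\star$.

Fix the dyadic $w\in(c_0\delta/2,c_0\delta]$. Taking $c_0$ small ensures
$$22w\le\delta,\qquad c_2\sqrt w/2\ge(2C_1+8)w,\tag{4}$$
and makes $Mw^{1/\beta_{\max}}$ smaller than any prescribed constant. Assumption 3 gives $\eta\le n^{-\beta_{\max}}\le\delta/C_\star$. Taking $C_\star$ large therefore ensures
$$\Lambda_1\bar\sigma\le w/4,\qquad\eta\le c\,w,\qquad N_kw^{d_k/\beta_k}\ge C\log n\tag{5}$$
for any prescribed $c$ and $C$. In particular, Algorithm 1 tries this $w$. Below, $X_i$ denotes the rounded covariate.

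### C.2 Sheets that cross a tube

**Lemma C.1.** There is $C_1\ge1$ with the following property. Let $y\in\mathcal M_k$ and $0<t\le w^{1/\beta_k}$, and suppose that $|G_T|\le4w$ on $\mathsf B(y,t)$. Put $\vartheta=1/(4C_1)$. Then, for every $x\in\mathsf B(y,t)$:

(a) the restriction of $DG_T(x)$ to $T_x\mathcal M_k$ has norm at most $C_1w/t$;

(b) $\mathsf B(y,t)$ contains a ball of radius $\vartheta t$ on which $|G_T-G_T(x)|\le w/2$.

*Proof.* Let $p$ be the Taylor polynomial of $G=G_T\circ\Psi_y$ at zero, of degree $\lceil\beta_k\rceil-1$. On $\{|v|\le t\}$ we have
$$|G-p|\le Ct^{\beta_k}\le Cw,\qquad\|DG-Dp\|\le Ct^{\beta_k-1}\le Cw/t.$$
Thus $|p|\le Cw$ on $\{|v|\le t/2\}$. After rescaling, equivalence of norms on polynomials of bounded degree gives $\|Dp\|\le Cw/t$ on $\{|v|\le t\}$. Hence $\|DG\|\le C_1w/t$ there. Since $\Psi_y$ does not decrease distances, this proves (a). It also shows that $G_T$ is $C_1w/t$-Lipschitz on $\mathsf B(y,t)$.

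For (b), move from $x$ towards $y$ along a shortest path, by the distance $\min\{\vartheta t,d_{\mathcal M}(x,y)\}$. The ball of radius $\vartheta t$ about the resulting point lies in $\mathsf B(y,t)\cap\mathsf B(x,2\vartheta t)$. On it, $|G_T-G_T(x)|\le2\vartheta C_1w=w/2$. ∎

Given a tube $T$, put $t_k=\min\{w^{1/\beta_k},M_1\rho\}$. Call $y\in\mathcal M_k$ *trapped* if $|G_T|\le4w$ on $\mathsf B(y,t_k)$. Define
$$
\begin{aligned}
E_T&=\{y\in\mathcal M:|y_J-z|\le2\rho,\ |G_T(y)|\le2w\},\\
S_T&=\{y\in\mathcal M:|y_J-z|\le(M-1)\rho,\ \tfrac52w\le|G_T(y)|\le4w\}.
\end{aligned}
$$
By (4) and (5),
$$X\in\operatorname{core}(T)\Rightarrow X^\star\in E_T,\qquad X^\star\in S_T\Rightarrow X\in\operatorname{shell}(T).\tag{6}$$
Since $d_{\mathcal M}$ is a path metric, $\max_{\mathsf B(y,t)}|G_T|$ is continuous in $(y,t)$.

**Lemma C.2 (Shell inequality).** If $E_T\cap\mathcal M_k$ contains no trapped point, then $\mu_k(E_T)\le C_2\,\mu_k(S_T)$.

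*Proof.* Let $y\in E_T\cap\mathcal M_k$. By continuity, there is $t(y)\in(0,t_k)$ such that the maximum of $|G_T|$ on $\mathsf B(y,t(y))$ equals $4w$. Apply Lemma C.1(b) at a maximizer. It gives a sub-ball of radius $\vartheta t(y)$ on which $\frac72w\le|G_T|\le4w$. The $J$-coordinates of this sub-ball are within $(2+M_1)\rho$ of $z$, so it lies in $S_T$.

By the Vitali covering lemma, some disjoint family of the balls $\mathsf B(y_j,t(y_j))$ covers $E_T\cap\mathcal M_k$ after the radii are multiplied by five. Lemma A.1(i) now gives
$$\mu_k(E_T)\lesssim\sum_jt(y_j)^{d_k}\lesssim\mu_k(S_T).\qquad∎$$

Call an example *eligible* for $T$ if it belongs to $I_1$ and its component has dimension at least $|J|$. Say that $T$ *passes* if its core contains at least $C_0\log n$ eligible examples and its shell contains none. Put $c_1=\min\{\vartheta,c_2/4\}$.

**Lemma C.3 (Good event).** With probability at least $1-2/n$, both of the following hold.

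(E1) For every passing tube, $E_T$ contains a trapped point of some component with $d_k\ge|J|$.

(E2) For every $k$, each ball of radius $c_1w^{1/\beta_k}$ in $\mathcal M_k$ contains at least $C_0\log n$ latent points from $I_1$.

*Proof.* Fix a tube with no trapped point of the kind in (E1). This property does not depend on the sample. Let $p$ and $p'$ be the probabilities that an example of $I_1$ is eligible and falls in the core or in the shell, respectively. Summing Lemma C.2 with weights $\pi_k$ and using (6) gives $p\le C_2p'$.

Condition on the set of eligible examples that fall in the union of the core and the shell. For the tube to pass, there must be at least $C_0\log n$ of them, and all must fall in the core. This has probability at most $(C_2/(1+C_2))^{C_0\log n}$. There are $n^{O(1)}$ tubes, so for large $C_0$ the event (E1) fails with probability at most $1/n$.

For (E2), take a maximal $\frac12c_1w^{1/\beta_k}$-separated set in $(\mathcal M_k,d_{\mathcal M})$. By Lemma A.1(i) and (5), it has at most $N_k$ points. The ball of that radius about each of them has expected count at least $\max\{2C_0,16\}\log n$. By Chernoff's bound, the count is below $C_0\log n$ with probability at most $n^{-2}$. Every ball in (E2) contains one of these balls, and $\sum_kN_k=n$. ∎

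### C.3 Proof of Theorem 2

We work on the event of Lemma C.3.

**Lemma C.4 (Soundness).** If $T$ passes, its whole core lies within distance $5w$ of one component, and that component has dimension $|J|$.

*Proof.* By (E1), there is a trapped point $y^0\in E_T\cap\mathcal M_k$ with $d_k\ge|J|$. By (4), $C_1w/t_k\le1/2$.

Let $x$ lie in the ball of radius $t_k$ about any trapped point of $\mathcal M_k$. If $v\in T_x\mathcal M_k$ and $v_J=0$, then $|DG_T(x)v|=|v|$. Lemma C.1(a) then forces $v=0$. It follows that $d_k=|J|$, and that the projection $\mathcal M_k\to\mathbb R^J$ is a local diffeomorphism at every such $x$.

Fix $u$ with $|u-z|\le\rho$. We show that some $y\in\mathcal M_k$ has $y_J=u$ and $|G_T(y)|\le4w$, which proves the lemma. Define the compact set
$$\mathcal A=\begin{cases}\mathsf B(y^0,t_k),&t_k=M_1\rho,\\ \{\text{trapped points of }\mathcal M_k\},&t_k<M_1\rho.\end{cases}$$
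On $\mathcal A$ we have $|G_T|\le4w$. Let $y$ minimize $|y_J-u|$ over $\mathcal A$. Since $y^0\in\mathcal A$, we have $|y_J-u|\le3\rho$. It suffices to show that $y$ is interior to $\mathcal A$ in $\mathcal M_k$. The projection is open at $y$, so minimality then forces $y_J=u$.

*Case $t_k=M_1\rho$.* Here $|y_J-y^0_J|\le6\rho$, so
$$|y-y^0|\le6\rho+6\Lambda_1\rho+8w\le13\Lambda_1\rho.$$
The point $y$ lies in the chart at $y^0$. Hence $d_{\mathcal M}(y,y^0)\le26\Lambda_1\rho<t_k$, and $y$ is interior.

*Case $t_k=w^{1/\beta_k}<M_1\rho$.* Suppose that $|G_T(x)|>3w$ at some $x\in\mathsf B(y,t_k)$. Lemma C.1(b) gives a ball of radius $\vartheta w^{1/\beta_k}$ on which $\frac52w\le|G_T|\le4w$. Its $J$-coordinates are within $(4+M_1)\rho$ of $z$, so it lies in $S_T$. By (E2) and (6), the shell contains an eligible example, which is a contradiction. Thus $|G_T|\le3w$ on $\mathsf B(y,t_k)$. By continuity, all points near $y$ are trapped. ∎

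**Lemma C.5 (Completeness).** For every $y\in\mathcal M_k$, some passing tube with $|J|=d_k$ has a core containing the closed $\bar\sigma$-neighbourhood of $\mathsf B(y,c_2w^{1/\beta_k}/4)$.

*Proof.* Take $J$ and $F$ from Lemma A.1(iii). Let $z$ be the rounding of $y_J$, and let $\rho$ be the dyadic number in $(c_2w^{1/\beta_k}/2,c_2w^{1/\beta_k}]$. Let $P$ be the Taylor polynomial of $F$ at $z$ of degree $\lceil\beta_k\rceil-1$, with rounded coefficients. For small $c_2$, and by (5),
$$|F-P|\le C((M+1)\rho)^{\beta_k}+C\eta\le w/4\quad\text{on }\{|u-z|\le(M+1)\rho\}.$$
The ball $\mathsf B(y,\rho/2)$ lies on the graph of $F$. A point $x$ within $\bar\sigma$ of this ball therefore has $|G_T(x)|\le w/2$ and $|x_J-z|\le\rho/2+2\bar\sigma\le\rho$. This proves the inclusion, and (E2) gives the required count.

Suppose that an example $x$, with latent point $y'$, lies in the shell. Then $|y'_J-z|\le(M+1)\rho$. Put $y''=(y'_J,F(y'_J))$. We have $|y'-y''|\le6w$, so Lemma A.1(ii) gives $d_{\mathcal M}(y',y'')\le12w$. By Lemma A.1(i), $d_{\mathcal M}(y,y'')\le CM\rho$. Both points therefore lie in $\mathsf B(y,r_1)$, and injectivity gives $y'=y''$. But then $|G_T(x)|\le w/2$, so $x$ is not in the shell. ∎

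**Lemma C.6 (Chains).** Let $x_0,\dots,x_m$ have consecutive distances at most $w$, and let $y_j\in\mathcal M$ satisfy $|x_j-y_j|\le5w$. Then $y_0$ and $y_m$ belong to the same component. If the chain has diameter at most $r_0/4$, then $y_m$ lies in the chart at $y_0$.

*Proof.* By Lemma A.1(ii), consecutive points $y_j$ are joined in $\mathcal M$ by paths of length at most $22w$. Under the diameter condition, their concatenation stays within $r_0/4+32w<r_0$ of $y_0$. Apply Lemma A.1(i). ∎

We now show by induction that the examples active at stage $d$ are exactly those from components of dimension at least $d$. Given this, the tubes certified at stage $d$ are exactly the passing tubes with $|J|=d$. By Lemma C.5, they remove every example from a component of dimension $d$. By Lemma C.4 and $5w+\bar\sigma<\delta$, they remove no others. This completes the induction, and the same two lemmas give both inclusions for $\widehat U_w$.

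By Lemma C.6, a cluster cannot contain covariates from two components. Conversely, take two covariates from one component and join their latent points by a path. Round points spaced at most $w/2$ apart along this path. They belong to $\widehat U_w$, and together with the two covariates they form a chain with steps at most $w/2+2\bar\sigma\le w$. ∎

### C.4 Proof of Theorem 3

Condition on $I_1$ and on the good event. We use Lemma A.2 with $V$ equal to $f(X^\star)$ plus the rounding error of the response. This changes the target by at most $\eta$, and the rounded response minus $V$ equals $\epsilon$.

Fix $k$. Choose a dyadic $h$ with $1\le h/\max\{c_3h_k,\bar\sigma_k\}<2$. For a small constant $c_3$, every set $Q^+$ has diameter at most $r_0/4$.

*Number of cells.* Cover $\mathcal M_k$ by $O(h^{-d_k})$ intrinsic balls of radius $h/2$. The covariates arising from one ball meet $O(1)$ grid cubes, because $\bar\sigma_k\le h$. If two of them lie in the same cube $Q$, their latent points are joined by a path of length at most $h$. The rounded chain constructed above stays in $Q^+$, so the two covariates share a cell. Thus component $k$ meets $O(h^{-d_k})$ cells.

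*Approximation on a cell.* Fix a possible covariate in the cell, with latent point $y$. By Lemma C.6, the latent point $y'$ of any other covariate in that cell has the form $\Psi_y(v)$, with $|v|\le|y'-y|\le Ch$. Here $v=\Pi_y(y'-y)$, where $\Pi_y$ is the projection onto $T_y\mathcal M_k$.

Let $p$ be the Taylor polynomial of $f\circ\Psi_y$ at zero, of degree $\lceil\alpha_k\rceil-1$. The ambient polynomial $x\mapsto p(\Pi_y(x-y))$ has bounded coefficients, and we choose $\Lambda'$ to exceed this bound by one. At $y'$ it differs from $f(y')$ by $O(h^{\alpha_k})$. Rounding its coefficients and evaluating at the observed covariate adds $O(\bar\sigma_k)$. Some element of $\mathcal Q$ therefore has squared error
$$\lesssim h^{2\alpha_k}+\bar\sigma_k^2\lesssim h_k^{2\alpha_k}+\sigma_k^{2(\alpha_k\wedge1)}+n^{-2}$$
throughout the cell.

*Fitting and selection.* The span of $\mathcal Q$ has bounded dimension. By Lemma A.2 and (2), the fit with this $h$ has expected risk, restricted to component $k$, at most a constant times
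$$\pi_k\big(h_k^{2\alpha_k}+\sigma_k^{2(\alpha_k\wedge1)}\big)+\frac{h_k^{-d_k}}n\asymp\pi_k\big(h_k^{2\alpha_k}+\sigma_k^{2(\alpha_k\wedge1)}\big).$$
Step 4 chooses among $O(\log n)$ fits on the cluster of component $k$. By the same lemma, this multiplies the bound by a constant and adds $O(\log\log n/n)$. Assumption 3 implies $N_k\ge\log n$, so
$$\frac{\log\log n}n\le\pi_k\frac{\log N_k}{N_k}\lesssim\pi_kh_k^{2\alpha_k}.$$
Summing over $k$ gives $O(\mathfrak R_n+\mathfrak S)$. All candidates are bounded, so the complement of the good event adds $O(1/n)$. Step 5 costs another constant factor and $O(\log\log n/n)$. Both additive terms are $O(\mathfrak R_n)$, and clipping does not increase the risk. ∎

## Appendix D. Transformer realization

### D.1 From threshold circuits to transformers

Threshold circuits here have polynomial size and polynomially bounded integer weights. Elements of sets of polynomial size are coded as one-hot vectors. Any function of boundedly many such elements is then a table lookup of constant depth.

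The next lemma uses shifted grids to handle the discontinuities of rounding, a device familiar from ReLU approximation [22].

**Lemma D.1.** For each $b=j\eta/n^2$ with $0\le j<n^2$, let $\widehat f_b$ be a function of the rounded prompt with values in $[-L_{\mathcal F},L_{\mathcal F}]$. Suppose that each is computed by a threshold circuit of depth $L$. Then one transformer with one head, depth $L+O(1)$ and polynomial size has, on every task with $\sigma_k\le1$, risk at most $2\max_b\operatorname{risk}(\widehat f_b)+O(n^{-2})$.

*Proof.* A block with zero value matrix can evaluate a ReLU layer and write its output to unused coordinates. For integers $t$,
$$\mathbb 1\{t\ge1\}=\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1),$$
so threshold gates are evaluated exactly. We process all offsets in parallel.

*Rounding.* For each grid value $a$, replace $\mathbb 1\{t\ge a\}$ by the ReLU ramp that rises on $(a-\eta/(2n^2),a)$. These intervals are disjoint across offsets. For any prompt, all the indicators are therefore exact except at at most $(n+1)(D+1)$ offsets. At the other offsets, each row computes the one-hot code of its marker and its rounded entries.

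*Collecting the prompt.* One attention layer with zero query and key matrices, and with values scaled by $n+1$, sums these codes. The query row now holds the histogram of the examples. If $H_a$ are its cumulative counts, the $i$th smallest example equals $a$ exactly when $H_{a-1}<i\le H_a$. The sorted list is thus available in constant depth.

*Restoring a random order.* There are $\exp(O(n\log n))$ rounded prompts. By Hoeffding's inequality and a union bound, some fixed list of $n^4$ permutations has the following property. On every rounded prompt, the average of $\widehat f_b$ over the list is within $1/n$ of its average over all orders of the examples.

Evaluate the circuit on these permutations of the sorted list. Decode and clip each output, and average over permutations and offsets. The result is uniformly within $O(1/n)$ of the average of $\widehat f_b$ over all offsets and all orders. Jensen's inequality and exchangeability give the risk bound. ∎

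### D.2 Proof of Theorem 4

By Theorem 3 and Lemma D.1, it suffices to compute Algorithm 1 by a threshold circuit of depth $O(\log n)$.

Membership in a core or a shell is a lookup, and each count is tested by one threshold gate. Step 1 has $D-1$ stages, so the indicator vector of $\widehat U_w$ is computed in constant depth.

Steps 2 and 3 involve polynomially many graphs on subsets of $\mathbb L$. Their connectivity matrices are obtained in parallel by $O(\log n)$ Boolean squarings.

For each $(w,h)$ and each $x\in\mathbb L$, the statement "example $i$ equals $a$ and lies in the cell of $x$" is a conjunction of available bits. The difference between the total losses of two elements of $\mathcal Q$ on this cell is a linear form in these bits. Its coefficients are polynomially bounded integer multiples of a common number $n^{-C}$. One threshold gate therefore compares the two losses, and a conjunction of comparisons identifies the first minimizer. Steps 4 and 5 are done in the same way, using the codes of the fitted values. ∎

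### D.3 Proof of Theorem 5

**Part 1.** Assumption 3 holds for large $n$. Run step 1 with the width of Theorem 2. Take a dyadic $h\asymp\min\{h_1,w^{1/\beta}\}$, with a sufficiently small constant. Relate two covariates if they lie in the same grid cube of side $h$ and in a common certified core.

On the good event, consider two covariates in one cube, with latent points $y,y'$. Suppose first that they are related. A certified core is path-connected, has diameter at most $r_0/4$, and lies within $5w$ of $\mathcal M$. Lemmas C.6 and A.1(i) then give $d_{\mathcal M}(y,y')\le Ch$. Conversely, suppose that $d_{\mathcal M}(y,y')\le r_0/2$. Lemma A.1(i) gives $d_{\mathcal M}(y,y')\le Ch\le c_2w^{1/\beta}/4$, so the covariates are related by Lemma C.5.

Since $2Ch\le r_0/2$, the relation is an equivalence on possible covariates. As in Section C.4, it has $O(h^{-d})$ classes, and each class admits an approximation from $\mathcal Q$ with error $O(h^\alpha+\eta)$. Least squares on the examples of $I_2$ related to the query, followed by clipping, has risk
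$$\lesssim h^{2\alpha}+(nh^d)^{-1}\lesssim n^{-e(s)}.$$
No connectivity computation is needed, so the circuit has bounded depth. Apply Lemma D.1.

**Part 2.** Theorem 1 excludes $e>2\alpha/(2\alpha+d)$, so assume $e>1-sd/\beta$. Choose $\nu\in(0,s/\beta)$ with $1-sd/\beta+\nu d<e$. For a large constant $A$ and a small constant $c'$, put
$$H=\lceil n^\nu\rceil,\qquad\rho=(A\delta)^{1/\beta},\qquad\ell=H\rho,\qquad\lambda^2=\frac{c'}{n\ell^d}.$$
Then $\ell\to0$, $\lambda\to0$ and $n^{-e}=o(\lambda^2)$.

*Braided sheets.* Fix distinct points $p_1,\dots,p_5\in\mathbb R^2\subset\mathbb R^{D-d}$. For each permutation $a\in S_5$, fix a smooth collision-free motion that takes each $p_i$ to $p_{a(i)}$ and is stationary near its endpoints. After a dilation, the five points remain at mutual distance at least one during all these motions.

Place $\asymp\ell^{-d}$ disjoint caps of geodesic radius $2\ell$ on $\mathbb S^d$. Divide each cap into a central cap of radius $\ell$ and $H$ rings of width $\rho$. Assign to each cap a word $(W_1,\dots,W_H)\in S_5^H$. Outside the caps put $\gamma_i=2\delta p_i$. While moving inward through ring $t$, let the five values $\gamma_i/(2\delta)$ perform the motion $W_t$. On the central cap we then have $\gamma_i=2\delta p_{\bar W(i)}$, where $\bar W=W_H\cdots W_1$.

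The derivatives of $\gamma_i$ of order $j$ are $O(\delta\rho^{-j})$, so $\|\gamma_i\|_{C^\beta}\le C/A$. By Section B.1, the manifolds $\mathcal M_i=\Sigma(\gamma_i)$ satisfy Assumption 1. Let $f=\lambda$ on $\mathcal M_1$ and $f=0$ elsewhere, and use the response noise of Section B.1.

*A good predictor evaluates one word.* Draw all letters independently and uniformly. The average risk of the assumed transformer is $o(\lambda^2)$, and the central caps have total probability $\gtrsim1$. We can therefore fix one cap, the words of all other caps, and a query direction in its central cap, so that the conditional risk is $o(\lambda^2)$. The word $W$ of the chosen cap remains uniform.

The position $j=\bar W(Z_{n+1})$ of the query is uniform on $\{1,\dots,5\}$ and independent of $W$ and the context. The target is $\lambda\mathbb 1\{\bar W(1)=j\}$. By Markov's inequality, with probability $1-o(1)$ the transformer is within $\lambda/4$ of this target for all five values of $j$.

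*The prompt can be generated locally.* Replace the responses of all examples in the chosen cap by pure noise. Given $W$, this changes the law of the context by at most $C(n\ell^d\lambda^2)^{1/2}\le1/10$ in total variation.

To generate an example in ring $t$, we may now draw its position at the outer edge of that ring uniformly, instead of drawing its label. This gives the same law, because the two are related by a permutation and the response no longer depends on the label. Positions in the central cap can likewise be drawn uniformly. Once the auxiliary randomness is fixed, each row of the prompt depends on at most one letter of $W$.

*Simulation in $\mathsf{TC}^0$.* At bounded depth and polynomial size, all activations and all Lipschitz constants of the layers are polynomially bounded on the relevant inputs. Here we use that softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Arithmetic with $O(\log n)$ bits therefore computes the output to within $\lambda/8$. After subtracting the maximal logit in each row, products, exponentials and quotients are table lookups. Maxima and iterated sums are in $\mathsf{TC}^0$. This is the simulation used in [14, 15, 16].

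Comparing the five outputs with $\lambda/2$ gives a random polynomial-size threshold circuit of bounded depth that returns $\bar W(1)$ with probability at least $4/5$ for uniform $W$.

*From random words to all words.* Given any $a_1,\dots,a_H\in S_5$, let $u_0$ be the identity and let $u_1,\dots,u_H$ be independent and uniform in $S_5$. Following [18], put $W_t=u_ta_tu_{t-1}^{-1}$. Then $W$ is uniform and $\bar W=u_Ha_H\cdots a_1$. We thus obtain $a_H\cdots a_1(1)$ with probability at least $4/5$ for every input word.

Take the majority of $O(H)$ independent copies. By a union bound over the $120^H$ words, some fixed choice of the randomness is correct on all inputs. Since $n$ is polynomial in $H$, and shorter words can be padded with identities, deciding whether a product in $S_5$ fixes the point $1$ is in nonuniform $\mathsf{TC}^0$.

Barrington's theorem [17] represents every language in $\mathsf{NC}^1$ by products of polynomial length in $S_5$. Each letter depends on one input bit, and the product is a five-cycle on accepted inputs and the identity otherwise. Hence $\mathsf{NC}^1$ is contained in nonuniform $\mathsf{TC}^0$. ∎

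## Appendix E. In-context generalization

**Proof of Theorem 6.** We use the entropy bound of [1, Lemma I.1]. It concerns softmax transformers on $O(n)$ bounded tokens, with a bounded number of heads, depth $O(\log n)$, polynomial size and a Lipschitz readout. For $0<\zeta\le1$, it states that this class has a sup-norm $\zeta$-net of log-cardinality at most $n^C(1+\log(1/\zeta))$.

Take $\zeta=1/\Gamma$. The net element nearest to $\widehat g$ minimizes the empirical loss over the net up to $\varepsilon_{\rm opt}+O(1/\Gamma)$. Apply Lemma A.2 with $S=\mathfrak s$, $V=f(X^\star_{n+1})$ and $Y=Y_{n+1}$. Its centring condition holds by Assumption 2 and the independence of the examples given the task. We obtain
$$\mathbb ER_\Pi(\widehat g)\lesssim R_\Pi(g_n)+\frac{n^C\log(e\Gamma)}\Gamma+\varepsilon_{\rm opt}.$$
The transformer $g_n$ of Theorem 4 is the same for all tasks, so $R_\Pi(g_n)\lesssim\mathbb E_\Pi(\mathfrak R_n+\mathfrak S)$. ∎
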